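\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\AGL}{AGL}

\title{Synchronous Counting and the Price of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}

A synchronous $2$-counter makes $n$ fully connected state machines agree on the parity of the current round, from any initial configuration and despite $f$ Byzantine nodes. Many of the computer-designed counters of Dolev et al.\ are \emph{cyclic}: they are invariant under rotations of the nodes. We ask how much symmetry a deterministic counter can have.

For every permutation group $\Gamma$ on the nodes, we characterise the values of $f$ for which a $\Gamma$-invariant counter exists. Apart from the classical bound $f<n/3$, the only obstruction is a finite colouring that we call a \emph{mask}. The same characterisation holds for binary consensus. It places no limit on time or states, and our general algorithm takes exponential time.

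We then bound the sizes of masks. For $1\le f<n/3$, the smallest group that cannot tolerate $f$ faults has order $(n/f)^{\Theta(n/f)}$. For a primitive group, the least number of faults that cannot be tolerated is $n/\log|\Gamma|$, up to a factor $O(\log^2 n)$. Nilpotent groups tolerate every $f<n/3$. For $n\ge4$, every group except the full symmetric group tolerates one fault, but the alternating group needs at least $n-1$ states and $n-4$ rounds to do so.

\section{Introduction}

\paragraph{Synchronous Counting.}

We study $n$ finite state machines that operate in lock step. In each round, every node reads the states of all nodes and picks its own next state. Up to $f$ nodes are \emph{Byzantine}, and such a node may show a different state to each reader. An algorithm is a \emph{counter} if, whatever the initial states, the correct nodes end up alternating between $0$ and $1$ in unison. For $n\ge2$, counters exist exactly when $f<n/3$ \cite{psl,dh}.

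\paragraph{Symmetric Algorithms.}

Dolev et al.~\cite{source} used SAT solvers to find very small counters for $f=1$. To shrink the search space, they looked for \emph{cyclic} algorithms, in which all nodes apply one rule to the configuration as seen from their own position on a ring. They found such algorithms for $n=4,\dots,8$.

The rotations can be replaced by any group $\Gamma$ of permutations of the nodes. A larger group leaves fewer entries of the lookup table to be searched for. It also describes a system in which the nodes know less: a $\Gamma$-invariant algorithm is one that can be run when, in each round, a node learns the configuration and its own position only up to a permutation in $\Gamma$. For example, suppose that the machines stand in identical racks. A machine can tell which messages of the current round came from the same rack, and which came from its own rack, but neither racks nor machines have names.

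Symmetry helps the adversary, as a faulty node may be able to pass for a correct one. Hence we ask:
\begin{quote}
\emph{Given a permutation group $\Gamma$, how many faults can a deterministic $\Gamma$-invariant counter tolerate?}
\end{quote}
We write $\tau(\Gamma)$ for the \emph{threshold} of $\Gamma$, the least $f$ for which there is no such counter. Thus $\tau(\Gamma)\le\lceil n/3\rceil$.

\paragraph{State of the Art.}

Work on anonymous consensus covers two families of groups. The algorithm of Okun and Barak~\cite{ob} gives optimal resilience for regular groups, which include the rotations. The results of Delporte-Gallet et al.~\cite{homonyms} on homonyms correspond to direct products of symmetric groups. We know of no earlier treatment of general groups. An unsuccessful computer search does not settle the question for a group, since it excludes only a bounded number of states.

\paragraph{Contributions.}

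Our main result (Theorem~\ref{thm:main}) is the formula
\[
  \tau(\Gamma)=\min\bigl\{\lceil n/3\rceil,\ \mu(\Gamma)\bigr\},
\]
valid for every permutation group on $n\ge2$ nodes, for both counting and consensus. Here $\mu(\Gamma)$ is the least number of faulty nodes in a \emph{mask}. Informally, a mask divides the correct nodes into classes so that the adversary can keep each class in a common state, and can also prevent each class from making itself heard by everyone. The definition refers to no algorithm and can be checked by a finite search.

We use the formula to prove the following results; see also Table~\ref{tab:groups}.
\begin{enumerate}
\item \emph{Small groups tolerate many faults.} For $1\le f<n/3$, the least order of a group that does not tolerate $f$ faults is $(n/f)^{\Theta(n/f)}$ (Theorem~\ref{thm:order}).
\item \emph{For primitive groups, the order nearly determines the threshold.} The product $\tau(\Gamma)\log|\Gamma|$ is $\Omega(n)$ and $O(n\log^2n)$. If $\Gamma$ is primitive and does not contain $\Alt(n)$, then $\tau(\Gamma)=\Omega(\sqrt n)$, which is tight (Theorem~\ref{thm:primitive}).
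\item \emph{Some large groups cost no resilience.} Every nilpotent group has the optimal threshold. We also find the exact threshold for racks, racks of racks, and so on (Corollaries~\ref{cor:nilpotent} and~\ref{cor:tree}).
\item \emph{One fault can almost always be tolerated, but not always cheaply.} For $n\ge4$, the only exception is $\Sym(n)$. However, $\Alt(n)$ needs at least $n-1$ states and $n-4$ rounds (Theorems~\ref{thm:one} and~\ref{thm:alt}). Without symmetry, $3$ states and $7$ rounds suffice for all $n\ge4$~\cite{source}.
\end{enumerate}
Our positive results are about existence: the general algorithm stabilises in $2^{O(n^4\log n)}$ rounds and has a very large state space. Theorem~\ref{thm:primitive} uses order bounds that depend on the classification of finite simple groups. The other proofs are elementary.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
group & threshold $\tau$ & reference\\
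\midrule
regular & $\lceil n/3\rceil$ & via \cite{ob}\\
$\Sym(n_1)\times\dots\times\Sym(n_\ell)$ & $\min\{\lceil n/3\rceil,\ell\}$ & cf.\ \cite{homonyms}\\
\midrule
nilpotent & $\lceil n/3\rceil$ & Corollary~\ref{cor:nilpotent}\\
$b\ge2$ racks of $a\ge2$ machines & $\min\{\lceil n/3\rceil,a,b\}$ & Corollary~\ref{cor:tree}\\
$\Alt(n)$, $n\ge4$ & $2$ & Theorem~\ref{thm:alt}\\
$\Sym(m)$ on pairs, $n=\binom m2$ & $\Theta(\sqrt n)$ & Theorem~\ref{thm:primitive}\\
$\AGL(d,2)$, $n=2^d$ & $\Omega(n/d^2)$ and $O(n\log^2d/d)$ & Section~\ref{sec:order}\\
\bottomrule
\end{tabular}
\caption{An invariant counter that tolerates $f$ faults exists iff $f<\tau$.}\label{tab:groups}
\end{table}

\paragraph{Structure.}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:reduction} reduces counting to consensus. Section~\ref{sec:masks} defines masks and shows that they rule out consensus, and Section~\ref{sec:algorithm} gives the matching algorithm. Section~\ref{sec:exact} determines exact thresholds, Section~\ref{sec:order} relates the threshold to the order of the group, and Section~\ref{sec:one} treats a single fault.

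\section{Related Work}\label{sec:related}

\paragraph{Algorithms for Synchronous Counting.}

Dolev and Hoch~\cite{dh} obtain counters by running many consensus instances in a pipeline, and we do the same in Section~\ref{sec:reduction}. Later deterministic algorithms with optimal resilience need only $O(\log^2f)$ bits of state~\cite{lrs}, or $O(\log f)$ bits per message~\cite{lr}, or time linear in the actual number of faults~\cite{ll}. These three algorithms split the nodes recursively into named parts and use named leaders, so they do not respect a prescribed symmetry.

\paragraph{Anonymous Consensus.}

Okun and Barak~\cite{ob} solve consensus for $f<n/3$ in $O(f)$ rounds when the nodes have no names but each node has permanent private labels for its links. A regular group provides such labels: if $g_i$ maps node $0$ to node $i$, then $i$ can label its link to $j$ by $g_i^{-1}g_j$. The existence of optimally resilient cyclic algorithms is therefore essentially their result. As soon as a non-trivial element of $\Gamma$ fixes a node, that node has no invariant way to give distinct labels to its links.

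Delporte-Gallet et al.~\cite{homonyms} let $n$ nodes share $\ell$ identifiers. In one of their models, nodes can count identical messages and a faulty node sends at most one message to each recipient per round. There consensus is solvable iff $f<n/3$ and $f<\ell$. Their impossibility proof combines a valency argument~\cite{flp} with a faulty node that runs a second copy of a correct node. Lemma~\ref{lem:impossible} extends this idea from single nodes to classes, and Theorem~\ref{thm:alt} uses it as well.

\paragraph{Other Techniques.}

Keeping symmetric nodes in equal states is the basic obstruction in anonymous networks~\cite{angluin,yk}. Our algorithm is built around the phase king paradigm~\cite{bgp}. The idea of trying every candidate fault set in turn appears in the work of Tseng and Vaidya~\cite{tv} on directed graphs. We have to guess the names of the correct nodes too, and we combine these guesses with a search that makes progress whenever the adversary breaks a symmetry. Invariance under a permutation group has also been studied as a weak form of anonymity for voting rules~\cite{voting}.

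\section{Problem Formulation}\label{sec:model}

We use the model of~\cite{source}. Let $[k]=\{0,\dots,k-1\}$, let $V=[n]$ with $n\ge2$, and let $\Gamma$ be a group of permutations of $V$. Logarithms are binary.

\paragraph{Algorithms and Executions.}

An \emph{algorithm} has a finite state set $S\supseteq\{0,1\}$ and a transition function $A_i\colon S^V\to S$ for each node $i$. In an execution, a fixed set $F$ of nodes is \emph{faulty} and the others are \emph{correct}. A \emph{configuration} is a map $x\colon V\setminus F\to S$. In each round, the adversary chooses for every correct node $i$ an extension $u_i\in S^V$ of the current configuration, and $i$ moves to state $A_i(u_i)$.

\paragraph{Counting and Consensus.}

An algorithm is a \emph{counter} that tolerates $f$ faults and stabilises in time $t$ if the following holds in every execution with $|F|\le f$. After $t$ rounds the configuration is all-$0$ or all-$1$, and from then on these two configurations alternate.

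An $R$-round \emph{consensus protocol} may use a different algorithm in each round. Every correct node starts with an input bit as its state and ends with an output bit as its state. Whenever $|F|\le f$, the correct nodes must have equal outputs (\emph{agreement}), and a common input of the correct nodes must be their output (\emph{validity}). This requires $f<n/3$~\cite{psl}.

\paragraph{Views and Invariance.}

Two pairs $(i,u),(j,w)\in V\times S^V$ are \emph{equivalent} if $j=\gamma(i)$ and $u=w\circ\gamma$ for some $\gamma\in\Gamma$. The equivalence class $[i,u]$ is the \emph{view} of node $i$ when it observes $u$. An algorithm is \emph{$\Gamma$-invariant} if $A_i(u)$ depends only on $[i,u]$, and a protocol is $\Gamma$-invariant if each of its rounds is. As in the cyclic algorithms of~\cite{source}, the group permutes the nodes and leaves the states alone. We say that $\Gamma$ \emph{tolerates} $f$ faults if some $\Gamma$-invariant counter does.

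A view determines the node's own state and the multiset of observed states. Moreover, every map $\varphi\colon S\to S'$ induces a map on views by $\varphi[i,u]=[i,\varphi\circ u]$. Hence, if states consist of several fields, an invariant algorithm may use the view of any of the fields. A field whose content is out of range is read as a fixed default value.

\section{From Consensus to Counting}\label{sec:reduction}

We first show that the known equivalence of the two problems preserves symmetry. Our definition of a counter asks that the entire state alternates, so we must also bring the pipeline of consensus instances to rest.

\paragraph{Voting.}

Let $f<n/3$, and let each node hold a bit, its \emph{value}. A \emph{vote} is the following standard routine~\cite{bgp}. In its first round, a node proposes $v$ if it observes the value $v$ at least $n-f$ times, and otherwise proposes nothing. In the second round, a node that observes at least $f+1$ proposals for $v$ sets its value to $v$. It is \emph{sure} if it observes at least $n-f$ of them.

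A vote is invariant under all permutations. Two sets of $n-f$ nodes have a correct node in common, so correct nodes never propose different bits. This gives two properties:
\begin{itemize}
\item[(V1)] If all correct nodes start with value $v$, they all propose $v$, keep $v$, and are sure.
\item[(V2)] If a correct node is sure and has value $v$, all correct nodes end with value $v$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
Fix $\Gamma$ and $f$. An invariant counter with stabilisation time $t$ yields an invariant $t$-round consensus protocol. An invariant $R$-round consensus protocol yields an invariant counter with stabilisation time $O(R^2)$.
\end{lemma}

\begin{proof}
For the first claim we argue as in~\cite{source}: run the counter from the inputs for $t$ rounds, and complement the result if $t$ is odd.

For the second claim, let $P$ be the protocol; note that $f<n/3$. We begin by making it \emph{quiet}: on a common input $v$, the state of a correct node after $r$ rounds should depend only on $v$ and $r$. Hold a vote on the inputs. A node that is sure of $v$ \emph{freezes}: it stores only $v$ and the fact that it is frozen, and it outputs $v$ at the end. The other nodes hold a second vote, counting a node frozen with $v$ as having value $v$ and proposing $v$. They then run $P$ on the resulting values. A node that was sure in the second vote outputs its value from that vote, and the remaining nodes output the result of $P$.

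If a correct node freezes with $v$, then by (V2) and (V1) all correct nodes output $v$. If none freezes, $P$ is executed properly, and by (V2) and validity its result equals the value of any sure correct node. On a common input all correct nodes freeze. We thus have a quiet invariant protocol. After adding an idle round if necessary, its length is odd; from now on $R$ denotes this length.

A state of the counter consists of slots $0,\dots,R-1$ and a history of $2R$ bits. Slot $j$ holds the state of an instance of the protocol after $j$ rounds. In each round all instances advance by one slot. The output of the finished instance enters the history, whose oldest bit is dropped. Let $w_0,\dots,w_{2R-1}$ be the new history, latest first, and put $e_j=w_j+j\bmod2$. Call the round \emph{calm} if $e_j=e_{j+R}$ for all $j\in[R]$. Let $b$ be the majority of $e_0,\dots,e_{R-1}$ in a calm round, and let $b=e_0$ otherwise. The node places the input $1-b$ in slot $0$. This algorithm is invariant.

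In each round $r>R$ the correct nodes obtain a common output $w(r)$. From round $3R$ on, they therefore have the same history and the same input. Put $z(r)=w(r)+r\bmod2$, and let $m(r)$ be the majority of $z(r-R+1),\dots,z(r)$. In round $r$ we have $e_j\equiv z(r-j)+r \pmod 2$. Since $R$ is odd, validity gives, for $r\ge3R$,
\[
 z(r+R)=\begin{cases}m(r)&\text{if round $r$ is calm},\\ z(r)&\text{otherwise.}\end{cases}
\]
Say that there is a \emph{change} at $r$ if $z(r)\ne z(r-R)$. Round $r$ is calm iff there is no change at any of $r-R+1,\dots,r$. If none of the rounds $4R,\dots,5R-1$ is calm, then round $6R-1$ is. So some round $r_0$ with $4R\le r_0<6R$ is calm, and $m(r)$ has a constant value $m$ for $r_0-R\le r\le r_0$.

By induction, $m(r)=m$ for all $r>r_0$ too. Indeed, the window at $r$ arises from the window at $r-1$ by replacing $z(r-R)$ with itself or with $m(r-R)=m$. Thus every change after $r_0$ is a change to $m$, and there is at most one in each residue class modulo $R$. Within $O(R^2)$ rounds we get $2R$ consecutive rounds without a change, and hence $R$ consecutive calm rounds. These set every residue class to $m$ for good.

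From then on the outputs and inputs alternate. As the protocol is quiet, $O(R)$ rounds later all slots and the history of every correct node are a fixed function of $w(r)$. We name the two resulting states $0$ and $1$.
\end{proof}

\section{Masks}\label{sec:masks}

\paragraph{Colourings.}

A \emph{colouring} consists of a set $F\subsetneq V$ and a surjective map $c\colon V\setminus F\to C$. The \emph{class} of a colour $a\in C$ is $K_a=c^{-1}(a)$. A map $y\colon C\to S$ assigns a state to each class. We write
\[
 W_a(y)=\bigcap_{i\in K_a}\bigl\{[i,u] : u\in S^V\text{ extends }y\circ c\bigr\}
\]
for the set of views that the adversary can give to all nodes of $K_a$ at once. For any $\varphi\colon S\to S'$,
\begin{equation}\label{eq:relabel}
 \omega\in W_a(y)\quad\text{implies}\quad\varphi\omega\in W_a(\varphi\circ y).
\end{equation}
The colouring is \emph{balanced} if $W_a(\mathrm{id}_C)\neq\emptyset$ for every $a$. By~\eqref{eq:relabel}, all sets $W_a(y)$ are then non-empty.

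\paragraph{Hidden Sets.}

Suppose that the classes in $U\subseteq C$ try to announce a bit $b$. We describe this by the map $y_U^b\colon C\to C\times\{0,1\}$ with
\[
 y_U^b(a)=(a,b)\ \text{ for }a\in U,\qquad y_U^b(a)=(a,0)\ \text{ for }a\notin U.
\]
The set $U$ is \emph{hidden} if $U\ne C$ and
\[
 W_a(y_U^0)\cap W_a(y_U^1)\ne\emptyset\qquad\text{for every }a\notin U.
\]
A \emph{mask} is a balanced colouring in which every colour belongs to a hidden set. Its \emph{size} is $|F|$. Let $\mu(\Gamma)$ be the least size of a mask, or $\infty$ if there is none.

For example, let $\Gamma=\Sym(n)$ with $n\ge3$, let $F=\{0\}$, and give the correct nodes distinct colours. Each set $\{a\}$ is hidden: when the node of colour $a$ shows $(a,b)$, the faulty node shows $(a,1-b)$. This is a mask of size $1$.

\begin{theorem}\label{thm:main}
For every permutation group $\Gamma$ on $n\ge2$ nodes and every $f\ge0$, the following are equivalent:
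\begin{enumerate}
\item some $\Gamma$-invariant counter tolerates $f$ faults,
\item some $\Gamma$-invariant consensus protocol tolerates $f$ faults,
\item $f<n/3$ and $f<\mu(\Gamma)$.
\end{enumerate}
If they hold, $2^{O(n^4\log n)}$ rounds suffice for both problems.
\end{theorem}

In view of Lemma~\ref{lem:reduction} and the necessity of $f<n/3$, the theorem follows from Lemma~\ref{lem:impossible} below and Lemma~\ref{lem:search} in the next section.

\begin{lemma}\label{lem:impossible}
If there is a mask of size at most $f$, no $\Gamma$-invariant consensus protocol tolerates $f$ faults.
\end{lemma}

\begin{proof}
Fix a mask $(F,c)$ and suppose that an $R$-round protocol exists. Call an execution with faulty set $F$ \emph{uniform} if the nodes of each class have the same input and, in every round, the same view. Its configurations have the form $y\circ c$, and we identify them with the maps $y$. We consider only uniform executions and the configurations that they reach.

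Given $y$, the adversary may pick any view in $W_a(y)$ for class $a$, independently for each $a$. The possible successors of $y$ therefore form a non-empty product set in $S^C$.

Let $y$ and $y'$ be reachable after the same number of rounds and differ at only one colour. We claim that they have continuations with the same output. Take a hidden set $U$ that contains this colour; we will keep the two configurations equal outside $U$. Define $\varphi(a,0)=y(a)$ and $\varphi(a,1)=y'(a)$. As $y$ and $y'$ agree outside $U$, we have $\varphi\circ y_U^0=y$ and $\varphi\circ y_U^1=y'$. By~\eqref{eq:relabel}, $W_a(y)$ and $W_a(y')$ intersect for every $a\notin U$. Give each such class the same view in both executions, and give the classes in $U$ any available views. The successors again agree outside $U$, so we can repeat this until round $R$. Some class lies outside $U$ and has the same output in both executions. Agreement proves the claim.

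Next we show, by downward induction on $r$, that all continuations of a configuration reachable after $r$ rounds have the same output. For $r=R$ this is agreement. For $r<R$, each successor has a well-defined output by induction. Any two successors are linked within the product set by changing one colour at a time, so by the claim their outputs coincide.

In particular, each input in $\{0,1\}^C$ determines the output, and by the claim a change at one colour does not affect it. So the all-$0$ and all-$1$ inputs have the same output, contrary to validity.
\end{proof}

\section{An Algorithm for Groups without Small Masks}\label{sec:algorithm}

Assume that $f<n/3$ and $f<\mu(\Gamma)$. Each node holds a value, initially its input, and a \emph{label} that serves as a provisional name. Labels need not be distinct, and faulty nodes can forge them. The algorithm guesses the faulty set and the labels of all correct nodes. If the guess is right, either one class acts as a king, or two correct nodes with the same label record something different. In the second case the records provide better labels.

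\paragraph{Labels and Hypotheses.}

Let $L$ be the set of all tuples that consist of an element of $[n]$, a bit, a view over the alphabet $[n]$, and fewer than $n$ views over the alphabet $[n]\times\{0,1\}$. There are at most $n(2n)^n$ views of either kind, so $|L|=2^{O(n^2\log n)}$. Labels are elements of $L$.

A \emph{hypothesis} is a map $h\colon V\setminus F'\to L$ with $|F'|\le f$. There are at most $(|L|+1)^n=2^{O(n^3\log n)}$ hypotheses. A hypothesis is \emph{true} if $F'$ is the faulty set and every correct node $i$ has label $h(i)$.

For each $h$, fix a numbering of its image by $C=[q]$, where $q\le n$. This turns $h$ into a colouring. We also fix an ordering $a_1,\dots,a_q$ of its colours and write $U_j=\{a_1,\dots,a_j\}$. If the colouring is not balanced, the ordering is arbitrary. If it is balanced, then since it is not a mask, we can choose a colour $a_1$ that lies in no hidden set. For $j<q$ the set $U_j$ is then not hidden, and we can choose $a_{j+1}\notin U_j$ with
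\begin{equation}\label{eq:read}
 W_{a_{j+1}}(y_{U_j}^0)\cap W_{a_{j+1}}(y_{U_j}^1)=\emptyset.
\end{equation}
All of these choices are made in advance.

\paragraph{The Protocol.}

The nodes run $\textsc{Search}(n,\lambda_0)$ of Figure~\ref{fig:alg} with a common label $\lambda_0\in L$, and then output their values. The sequence of calls is fixed, so the round number determines the current hypothesis and step. Every decision depends only on a node's own state and on views of fields. Hence the protocol is $\Gamma$-invariant.

\begin{figure}[t]
\begin{framed}
\noindent$\textsc{Phase}(h,\lambda)$:
\begin{enumerate}
\item Hold a vote. Let $v$ be the resulting value.
\item Let $a$ be the colour that corresponds to $\lambda$ under $h$, or $0$ if there is none. Set $z\gets v$ if $a=a_1$, and $z\gets0$ otherwise.
\item Show $a$ for one round. Let $\omega_0$ be the view of this field.
\item For $j=1,\dots,q-1$:
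 \begin{itemize}
 \item Show $(a,z)$ for one round. Let $\omega_j$ be the view of this field.
 \item If $a=a_{j+1}$, set $z\gets1$ if $\omega_j\in W_a(y_{U_j}^1)$, and $z\gets0$ if not.
 \end{itemize}
\item Unless sure in Step 1, take $z$ as the new value.
\item Return the \emph{record} $(a,v,\omega_0,\dots,\omega_{q-1})\in L$.
\end{enumerate}
\noindent$\textsc{Search}(d,\lambda)$:
\begin{enumerate}
\item If $d=0$, return.
\item For each hypothesis $h$, in a fixed order:
 \begin{itemize}
 \item Let $\lambda'\gets\textsc{Phase}(h,\lambda)$, and run $\textsc{Search}(d-1,\lambda')$.
 \end{itemize}
\end{enumerate}
\end{framed}
\caption{The protocol, as run by one node. The node's value is shared by all calls, while the label $\lambda$ is local to a call.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:phase}
Suppose that $\textsc{Phase}$ is run with the true hypothesis. Then either the correct nodes end with equal values, or they have more distinct records than distinct labels.
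\end{lemma}

\begin{proof}
Under the true hypothesis, every correct node finds its own colour in Step~2. Nodes with different labels thus return different records. Suppose that the number of distinct records is not larger. Then the nodes of each class all return the same record.

The common view $\omega_0$ of class $a$ lies in $W_a(\mathrm{id}_C)$. So the colouring is balanced and~\eqref{eq:read} holds. Let $b$ be the common value $v$ of class $a_1$. We claim that before iteration $j$ of Step~4, the pairs $(a,z)$ of the correct nodes are given by $y_{U_j}^b$. This holds for $j=1$. If it holds for $j$, then the common view $\omega_j$ of class $a_{j+1}$ lies in $W_{a_{j+1}}(y_{U_j}^b)$. By~\eqref{eq:read}, this class sets $z=b$, and no other class alters $z$.

After Step~4, all correct nodes therefore have $z=b$. Those that are not sure adopt $b$. Those that are sure already have the value $b$, by (V2).
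\end{proof}

\begin{lemma}\label{lem:search}
The protocol solves consensus in $2^{O(n^4\log n)}$ rounds.
\end{lemma}

\begin{proof}
By (V1), once the correct nodes have equal values at the start of a phase, their values never change again. This gives validity.

For agreement, we prove by induction on $d$ that if the correct nodes enter $\textsc{Search}(d,\cdot)$ with at least $n+1-d$ distinct labels, they leave it with equal values. For $d=0$ the assumption cannot hold. For $d>0$, the labels $\lambda$ stay fixed during the loop, so one iteration uses the true hypothesis. By Lemma~\ref{lem:phase}, either that phase produces agreement, or the next recursive call starts with at least $n+2-d$ distinct labels and produces agreement by induction. The initial call has $d=n$ and one label.

If there are $N$ hypotheses, the protocol runs $N+N^2+\dots+N^n$ phases of $O(n)$ rounds each.
\end{proof}

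\section{Exact Thresholds}\label{sec:exact}

To apply Theorem~\ref{thm:main}, we translate between masks and permutations. The first lemma below gives lower bounds on $\mu$, and the second gives upper bounds.

\begin{lemma}\label{lem:moves}
Let $U$ be a hidden set of a colouring $(F,c)$, and let $X=c^{-1}(U)$. For every node $i\notin F\cup X$, there is $\gamma\in\Gamma$ such that
\begin{enumerate}
\item $\gamma(i)=i$ and $\gamma(X)\subseteq F$,
\item $c(\gamma(v))=c(v)$ whenever $v\notin F$ and $\gamma(v)\notin F$.
\end{enumerate}
At least one such node $i$ exists.
\end{lemma}

\begin{proof}
There are extensions $u$ of $y_U^0\circ c$ and $u'$ of $y_U^1\circ c$ with $[i,u]=[i,u']$. So $u'=u\circ\gamma$ for some $\gamma\in\Gamma$ that fixes $i$. If both $v$ and $\gamma(v)$ are outside $F$, then $y_U^1(c(v))=(c(\gamma(v)),0)$. This says that the two colours are equal and that $v\notin X$. The last claim holds because $U\ne C$.
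\end{proof}

\begin{lemma}\label{lem:orbits}
Let $H$ be a subgroup of $\Gamma$, and let $F$ be a union of $H$-orbits with $|F|<n/2$. Suppose that for every $H$-orbit $K$ outside $F$, some $\gamma\in\Gamma$ normalises $H$, maps $K$ into $F$, and maps every $H$-orbit outside $F$ to itself or into $F$. Then $\mu(\Gamma)\le|F|$.
\end{lemma}

\begin{proof}
Colour the nodes outside $F$ by their $H$-orbits. If $u\in S^V$ is constant on $H$-orbits, then all nodes $i$ of an orbit have the same view $[i,u]$. Extending $c$ by a constant thus shows that the colouring is balanced.

Given $K$ and its permutation $\gamma$, let $U$ be the set of colours whose classes $\gamma$ maps into $F$. It contains the colour of $K$, and $U\ne C$ because $|F|<n/2$. Extend $y_U^0\circ c$ to a map $u$ by putting $u(\gamma(v))=(c(v),1)$ for $v\in c^{-1}(U)$, and a constant on the rest of $F$. Since $\gamma$ permutes the $H$-orbits, $u$ is constant on each of them. Moreover, $u\circ\gamma$ extends $y_U^1\circ c$.

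Let $a\notin U$. For all $i\in K_a$ we have $\gamma(i)\in K_a$, so $[i,u\circ\gamma]=[\gamma(i),u]=[i,u]$, and this view does not depend on $i$. Hence $U$ is hidden, and the colouring is a mask.
\end{proof}

Unless we say otherwise, we use Lemma~\ref{lem:orbits} with the trivial subgroup, whose orbits are single nodes.

As a first example, take $\Sym(n_1)\times\dots\times\Sym(n_\ell)$ acting on $\ell$ disjoint sets. By Lemma~\ref{lem:moves}, the faulty set of a mask meets all of these sets. If $\ell<n/2$, one node from each set suffices, by Lemma~\ref{lem:orbits} with transpositions. So $\tau=\min\{\lceil n/3\rceil,\ell\}$, which is the condition of~\cite{homonyms}.

\paragraph{Hierarchies.}

A \emph{hierarchy} is a $\Gamma$-invariant family of non-empty subsets of $V$, called \emph{blocks}, that contains $V$ and all singletons, and in which any two blocks are nested or disjoint. The \emph{children} of a block are the maximal blocks properly contained in it. A permutation in $\Gamma$ that fixes a node of a block $B$ maps $B$ to itself and permutes its children. We call $B$ \emph{rigid} if every such permutation maps each child to itself.

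\begin{lemma}\label{lem:hierarchy}
Let $m\ge2$. If there is a hierarchy in which every non-rigid block has at most $m$ children, all of equal size, then $\mu(\Gamma)\ge n/m$.
\end{lemma}

\begin{proof}
Suppose that a mask has $|F|<n/m$. Call a block $B$ \emph{light} if $|F\cap B|<|B|/m$. The block $V$ is light, and every light block with more than one node has a light child. So there is a chain of light blocks from $V$ down to a correct node $p$, each a child of the previous one.

Let $X$ be the union of the classes of a hidden set that contains $c(p)$. Let $B$ be the smallest block of the chain that contains a node $i\notin F\cup X$, and let $B'$ be its child in the chain. Then $B'\setminus F\subseteq X$. Lemma~\ref{lem:moves} gives a permutation $\gamma$ that fixes $i$ and maps $B'\setminus F$ into $F\cap\gamma(B')$.

If $\gamma(B')=B'$, at least half of $B'$ is faulty, so $B'$ is not light. Otherwise $B$ is not rigid and $\gamma(B')$ is another child of $B$. Then
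\[
 |F\cap B|\ge|F\cap B'|+|B'\setminus F|=|B'|\ge|B|/m,
\]
so $B$ is not light. Both cases are contradictions.
\end{proof}

\begin{corollary}\label{cor:nilpotent}
If $\Gamma$ is nilpotent, then $\tau(\Gamma)=\lceil n/3\rceil$.
\end{corollary}

\begin{proof}
In each orbit choose a node $p$. Every subgroup of a finite nilpotent group is subnormal, so the stabiliser $G_0$ of $p$ lies in a strictly increasing chain $G_0\lhd G_1\lhd\dots\lhd G_r=\Gamma$. The sets $\gamma G_j(p)$, together with $V$, form a hierarchy.

A permutation that fixes a node of $G_{j+1}(p)$ lies in $gG_0g^{-1}\subseteq G_j$ for some $g\in G_{j+1}$. The children of this block are the sets $g'G_j(p)=G_j(g'(p))$ with $g'\in G_{j+1}$, and $G_j$ preserves each of them. So the block is rigid, as are its images under $\Gamma$. If $\Gamma$ is intransitive, then $V$ is also rigid, since its children are the orbits. Lemma~\ref{lem:hierarchy} gives $\mu(\Gamma)\ge n/2$.
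\end{proof}

\begin{corollary}\label{cor:tree}
Let $V$ be the set of leaves of a rooted tree of depth $r$ in which every vertex at depth $j<r$ has $m_j\ge2$ children. If $\Gamma$ is the automorphism group of the rooted tree, then $\tau(\Gamma)=\min\{\lceil n/3\rceil,\ n/\max_jm_j\}$.
\end{corollary}

\begin{proof}
Let $m=m_j$ be the maximum. The subtrees give a hierarchy, so $\mu(\Gamma)\ge n/m$. For $m=2$ this finishes the proof. For $m\ge3$, let $F$ consist of the leaves below the first child of each vertex at depth $j$. Any other leaf is moved into $F$ by exchanging two sibling subtrees and fixing the rest. Lemma~\ref{lem:orbits} gives $\mu(\Gamma)\le n/m$.
\end{proof}

\section{The Order of the Group}\label{sec:order}

We now turn to arbitrary groups. A small mask supplies many permutations that almost preserve the colouring. We multiply them at random and show that the product reveals many of the random choices. This forces the group to be large.

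\begin{lemma}\label{lem:order}
Let $f,k\ge1$ be integers with $48kf\le n$. If $\mu(\Gamma)\le f$, then $|\Gamma|\ge k^k$.
\end{lemma}

\begin{proof}
Take a mask with $|F|\le f$, and extend $c$ to $V$ by giving $F$ one new colour. For $\gamma\in\Gamma$, let $\|\gamma\|$ be the number of nodes $v$ with $c(\gamma(v))\ne c(v)$. Then $\|\gamma^{-1}\|=\|\gamma\|$ and $\|\gamma\delta\|\le\|\gamma\|+\|\delta\|$. By Lemma~\ref{lem:moves}, for each $a\in C$ there is $\gamma_a\in\Gamma$ with $\gamma_a(K_a)\subseteq F$ and $\|\gamma_a\|\le2f$.

The map $p\mapsto\gamma_{c(p)}(p)$ from $V\setminus F$ to $F$ is injective on each class. It has at most $f$ fibres, and the nodes of a fibre have distinct colours. Divide each fibre into \emph{cells} of $4k$ nodes, leaving fewer than $4k$ nodes over. Call the nodes in these cells \emph{good}. At most $4kf$ nodes are not good, including those of $F$; put each of them in a cell of its own.

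For good nodes $p,p'$ in the same cell, let $\theta(p,p')=\gamma_{c(p')}^{-1}\gamma_{c(p)}$. If $p$ is not good, let $\theta(p,p)$ be the identity. In both cases $\theta(p,p')$ maps $p$ to $p'$, and $\|\theta(p,p')\|\le4f$.

Choose independent pairs $(p_j,p_j')$ for $j=1,\dots,2k$, with $p_j$ uniform in $V$ and $p_j'$ uniform in the cell of $p_j$. Note that $p_j'$ is also uniform in $V$. Put
\[
 \theta_j=\theta(p_j,p'_j),\qquad
 q_j=(\theta_{j-1}\cdots\theta_1)^{-1}(p_j),\qquad
 \pi=\theta_{2k}\cdots\theta_1 .
\]
Say that $\sigma\in\Gamma$ \emph{predicts} step $j$ if $p_j$ is good and $c(\sigma(q_j))=c(p_j')$.

First consider a fixed $\sigma$. The first $j-1$ pairs and $p_j$ determine $q_j$. Given these, if $p_j$ is good, then $c(p_j')$ is uniform over $4k$ colours. Hence $\sigma$ predicts step $j$ with probability at most $1/(4k)$, whatever happened in the earlier steps. The probability that it predicts at least $k$ steps is at most
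\[
 \binom{2k}{k}(4k)^{-k}\le\tfrac12k^{-k}.
\]

Now consider the random element $\pi$. We have $\pi(q_j)=\rho(p_j')$, where $\rho=\theta_{2k}\cdots\theta_{j+1}$ is independent of $p_j'$ and satisfies $\|\rho\|\le8kf$. So $\pi$ fails to predict step $j$ with probability at most $(4kf+8kf)/n\le1/4$. The expected number of failures is at most $k/2$. By Markov's inequality, $\pi$ predicts at least $k$ steps with probability at least $1/2$.

Since $\pi\in\Gamma$, a union bound over $\sigma\in\Gamma$ gives $\frac12\le\frac12|\Gamma|k^{-k}$.
\end{proof}

\begin{theorem}\label{thm:order}
For $1\le f<n/3$, the least order of a permutation group on $n$ nodes that does not tolerate $f$ faults is $(n/f)^{\Theta(n/f)}$, with absolute constants.
\end{theorem}

\begin{proof}
Such a group has $\mu\le f$ by Theorem~\ref{thm:main}, and it is non-trivial by Corollary~\ref{cor:nilpotent}. For $n/f<96$, the lower bound follows from $|\Gamma|\ge2$. Otherwise it follows from Lemma~\ref{lem:order} with $k=\lfloor n/(48f)\rfloor$.

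For the upper bound, let $m=\lfloor n/f\rfloor$ and arrange the nodes in $f$ rows, each of length $m$ or $m+1$. Let $\Sym(m)$ permute the positions in all short rows simultaneously, and let $\Sym(m+1)$ do the same in the long rows. The resulting group has order at most $m!\,(m+1)!$. Let $F$ contain the first node of each row. Exchanging the first position with another one satisfies the conditions of Lemma~\ref{lem:orbits}, so $\mu\le f$.
\end{proof}

\begin{corollary}\label{cor:log}
Every non-trivial group satisfies $\tau(\Gamma)\log|\Gamma|\ge n/96$.
\end{corollary}

\begin{proof}
Let $f=\tau(\Gamma)$. Masks are non-empty by Lemma~\ref{lem:moves}, so $f\ge1$. If $f>n/48$, we are done. Otherwise $f=\mu(\Gamma)$, and $k=\lfloor n/(48f)\rfloor\ge n/(96f)$ satisfies $|\Gamma|\ge\max\{2,k^k\}\ge2^k$.
\end{proof}

\paragraph{Primitive Groups.}

A transitive group is \emph{primitive} if it preserves no non-trivial partition of $V$. For these groups, Corollary~\ref{cor:log} is nearly tight. We use two results of Mar\'oti~\cite{maroti}. First, every primitive group $\Gamma$ of degree $n$ satisfies one of the following:
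\begin{enumerate}
\item[(a)] $\Alt(m)^r\le\Gamma\le\Sym(m)\wr\Sym(r)$, in the product action on $r$-tuples of $\ell$-subsets of $[m]$, with $n=\binom m\ell^r$;
\item[(b)] $\Gamma$ is one of the four $4$-transitive Mathieu groups;
\item[(c)] $|\Gamma|<n^{1+\lfloor\log n\rfloor}$.
\end{enumerate}
Second, a primitive group that does not contain $\Alt(n)$ has order less than $50n^{\sqrt n}$.

\begin{theorem}\label{thm:primitive}
Every primitive group satisfies
\[
 n/96\le\tau(\Gamma)\log|\Gamma|\le O(n\log^2n).
\]
If it does not contain $\Alt(n)$, then $\tau(\Gamma)=\Omega(\sqrt n)$. This bound is attained, up to a constant factor, by $\Sym(m)$ acting on pairs.
\end{theorem}

\begin{proof}
The left inequality is Corollary~\ref{cor:log}. The right one is immediate in cases (b) and (c). In case (a) we may assume that $\ell\le m/2$. Then $n\ge m^r$ and $n\ge2^{\ell r}$, so $\ell,r\le\log n$ and
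\[
 \log|\Gamma|\le rm\log m+r\log r\le m\log n+\log^2n.
\]
If $m\le4\ell$, this is $O(\log^2n)$ and we are done. Otherwise let $F$ be the set of tuples whose first entry meets $\{0,1\}$. Then $|F|\le2\ell n/m<n/2$. Given a tuple outside $F$, pick an element $a$ of its first entry. Let $\gamma$ apply the cycle $a\mapsto0\mapsto1\mapsto a$ to first entries. It maps a tuple outside $F$ into $F$ if its first entry contains $a$, and fixes it otherwise. By Lemma~\ref{lem:orbits}, $\tau(\Gamma)\le2\ell n/m$, and hence $\tau(\Gamma)\log|\Gamma|\le3n\log^2n$.

If $\Gamma$ does not contain $\Alt(n)$ and $n$ is large, then $|\Gamma|<k^k$ for $k=\lceil3\sqrt n\rceil$. Lemma~\ref{lem:order} gives $\mu(\Gamma)>\lfloor n/(48k)\rfloor$, so $\tau(\Gamma)=\Omega(\sqrt n)$.

Finally, $\Sym(m)$ is primitive on pairs for $m\ge5$. Apply Lemma~\ref{lem:orbits} to the $m-1$ pairs that contain $0$, using the transpositions $(0\ a)$. We get $\tau\le m-1<\sqrt{2n}$.
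\end{proof}

\paragraph{Large Classes Are Needed.}

So far, all masks that we constructed had classes of one node. Theorem~\ref{thm:main} would be false if we allowed only these. Let $\Gamma=\AGL(d,2)$ be the affine group of $V=\mathbb F_2^d$. If all classes are single nodes, a permutation from Lemma~\ref{lem:moves} moves only nodes in $F\cup\gamma^{-1}(F)$. A non-trivial affine map moves at least $n/2$ points, so such a mask has size at least $n/4$. There are much smaller masks, modelled on the tribes function of Ben-Or and Linial~\cite{bl}.

\begin{lemma}
For $n=2^d$ we have $\tau(\AGL(d,2))=\Omega(n/d^2)$ and $\tau(\AGL(d,2))=O(n\log^2d/d)$.
\end{lemma}

\begin{proof}
The group has order at most $2^{d^2+d}$, so the lower bound is Corollary~\ref{cor:log}. For large $d$, put $k=\lfloor\log(d/\log^2d)\rfloor$ and $m=\lfloor d/k\rfloor$. Cut each vector into $m$ segments of $k$ bits and a remainder. Let $H$ consist of the maps that apply an invertible linear map to each segment and a translation to the remainder. Two vectors lie in the same $H$-orbit iff their zero segments are in the same positions.

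Let $F$ consist of the vectors whose first segment is zero, together with the vectors that have no zero segment. Since $m2^{-k}\ge\log d-o(1)$,
\[
 |F|/n\le2^{-k}+\exp(-m2^{-k})=O(\log^2d/d).
\]
An orbit outside $F$ has a zero segment in some position $a$ other than the first. Exchanging segment $a$ with the first segment normalises $H$. It maps an orbit outside $F$ into $F$ if its segment $a$ is zero, and to itself otherwise. Now apply Lemma~\ref{lem:orbits}.
\end{proof}

\section{A Single Fault}\label{sec:one}

We close with the case $f=1$ that was studied in~\cite{source}.

\begin{theorem}\label{thm:one}
For $n\ge4$, a group tolerates one fault iff it is not $\Sym(n)$.
\end{theorem}

\begin{proof}
We saw that $\Sym(n)$ has a mask of size $1$. Conversely, let $\Gamma$ have a mask of size at most $1$. By Lemma~\ref{lem:moves}, each class can be mapped into $F$. So $F$ is a single node $e$ and all classes are single nodes. For each $p\ne e$, the lemma gives $\gamma\in\Gamma$ that maps $p$ to $e$ and fixes all nodes other than $p$ and $e$. Thus $\Gamma$ contains all transpositions $(p\ e)$, and these generate $\Sym(n)$.
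\end{proof}

In particular, the parity of a permutation is enough information to defeat one faulty node. Exploiting it requires resources that grow with $n$.

\begin{theorem}\label{thm:alt}
For $n\ge4$ we have $\tau(\Alt(n))=2$. Every $\Alt(n)$-invariant counter that tolerates one fault has at least $n-1$ states and stabilisation time at least $n-4$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:one} gives $\tau\ge2$. For $n=4$ we have $\tau\le\lceil n/3\rceil=2$. For $n\ge5$, apply Lemma~\ref{lem:orbits} to $F=\{0,1\}$ and the cycles $p\mapsto0\mapsto1\mapsto p$.

Say that node $i$ \emph{sees twins} in $u$ if two nodes other than $i$ have the same state in $u$. Then an odd permutation fixes $(i,u)$, so the view $[i,u]$ is the same for $\Alt(n)$ and $\Sym(n)$. In this case the next state of $i$ is determined by its own state and the multiset of observed states. With at most $n-2$ states, every node always sees twins. The counter would then be $\Sym(n)$-invariant, which Theorem~\ref{thm:one} excludes.

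For the time bound, by Lemma~\ref{lem:reduction} it suffices to rule out a consensus protocol with $R\le n-5$ rounds. Fix one faulty node and place the correct nodes on a line, with $n-2$ gaps between neighbours. Call an execution \emph{simple} if the inputs differ across at most one gap and if, in each round, the states shown by the faulty node differ across at most one gap.

We claim that in a simple execution every correct node sees twins in every round. Suppose that after $r<R$ rounds the states differ across at most $r+1$ gaps, as they do for $r=0$. Then at least $n-2-R\ge3$ gaps separate equal states. A node touches at most two gaps, so every correct node sees twins in round $r+1$. Neighbours that have equal states and are shown the same state therefore stay equal. After the round the states differ across at most $r+2$ gaps, and the claim follows by induction.

A \emph{prefix} is an initial part of a simple execution. A continuation of it is \emph{plain} if in each remaining round the faulty node shows one state to everybody. Suppose that two prefixes of equal length end in configurations that differ at most at one node $p$. Continue both by letting the faulty node always show the state that $p$ has in the other execution. Every correct node other than $p$ observes the same multiset in the two executions and sees twins, so its state stays the same in both. Hence the two prefixes have plain continuations with equal outputs.

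We now show, by downward induction on the length, that all plain continuations of a prefix have the same output. This is clear for length $R$. For a shorter prefix and two states $\alpha,\beta$, add a round in which the first $j$ correct nodes are shown $\alpha$ and the others $\beta$. The prefixes for $j$ and $j+1$ end in configurations that differ at most at one node. By induction and the previous paragraph, they have the same output. So showing $\alpha$ to all and showing $\beta$ to all lead to the same output, as required.

Finally, the inputs $1^j0^{n-1-j}$ are prefixes of length $0$, and consecutive ones differ at one node. They all have the same output, contrary to validity.
\end{proof}

\section{Conclusions}

Masks and the bound $f<n/3$ determine exactly which symmetries are compatible with deterministic counting and consensus. In particular, one can decide in advance whether imposing a given symmetry on a computer search removes all solutions. For one fault and $n\ge4$, only full symmetry does, although the alternating group shows that a permissible symmetry can remove all small solutions.

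We leave three questions open. The first is whether a polynomial number of rounds always suffices below the threshold; our upper bound is exponential and our lower bound is linear. The second is whether every mask of size below $n/3$ can be replaced by one of at most the same size that comes from a subgroup, as in Lemma~\ref{lem:orbits}. The third is whether all solvable groups have threshold $\Omega(n)$.

\end{document}
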